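\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\dtv}{d_{TV}}
\newcommand{\teq}{\mathsf{Teq}}
\newcommand{\awct}{\mathsf{Awct}}
\newcommand{\asamp}{\mathsf{Samp}}
\newcommand{\accept}{\mathsf{Accept}}
\newcommand{\reject}{\mathsf{Reject}}
\newcommand{\w}{\mathtt{w}}

\title{Testing Probabilistic Circuits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many probabilistic circuits (PCs) admit efficient approximate counting and
sampling. Pote and Meel showed that these two queries are enough to decide
whether two PCs are close or far in total variation distance. Their test, $\teq$,
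averages a score over random samples. Its analysis, like those of related
estimators, compares this score with an ideal one, assignment by assignment.

We give a shorter proof that $\teq$ is correct, with its original tolerances,
sample size and threshold. The errors of the counter amount to rescaling one of
the two distributions by a single number. The mean score under exact sampling is
then given by an $\ell_1$ norm, and one triangle inequality bounds its bias. The
ideal score and the comparison with it drop out of the proof. The only outside
result that we use is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

Probabilistic circuits (PCs) describe distributions over exponentially many
assignments in a compact form. Two PCs that were learned or compiled for the same
task will rarely agree exactly, so it is natural to ask how far apart they are.
In \emph{closeness testing}, we are given $0\le\varepsilon<\eta\le1$ and must tell
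pairs at total variation (TV) distance at most $\varepsilon$ from pairs at
distance at least $\eta$.

Pote \textcircled{r} Meel~\cite{PM21} solved this problem for PCs that support
approximate counting and sampling. Their test, $\teq$, adapts an estimator of
Canonne and Rubinfeld~\cite{CR14}. Their main theorem states that it errs with
probability at most $\delta$, while using two counts and
$O((\eta-\varepsilon)^{-2}\log(4/\delta))$ samples. The longest part of the proof
bounds the bias caused by the inexact counts. It introduces the score that a
sample would receive if the counts were exact, splits the assignments into three
classes, and compares the actual and ideal scores on each class. Feng, Liu and
Yang~\cite{FLY25} later made such a comparison more briefly, for a closely related
algorithm. This suggests a question: \textit{Can $\teq$ be analyzed directly,
without reference to an ideal score?}

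We show that it can. Let $P_1$ and $P_2$ be the two distributions. Once the counts
are fixed, $\teq$ behaves as though $P_2$ were $cP_2$, for one number $c$ close to
$1$. The mean score of a sample from $P_1$ is then exactly
\[
  \tfrac12\|P_1-cP_2\|_1+\tfrac12(1-c).
\]
By the triangle inequality, this is within $|1-c|$ of $\frac12\|P_1-P_2\|_1$,
which is the TV distance by definition. Failed calls to the sampler need no
separate treatment either, because they score zero and so contribute nothing to
the mean.

The identity behind this formula is standard in information theory, and we keep
Pote and Meel's treatment of the sampler's multiplicative error. Our contribution
is the observation that the identity replaces both lemmas of their correctness
proof, and the short argument that results.

Section~\ref{sec:background} fixes the notation and reviews earlier work.
Section~\ref{sec:teq} states the test and the theorem and gives the proof.
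Section~\ref{sec:comparison} compares it with the earlier proofs, and
Section~\ref{sec:conclusion} concludes. The routine bound on the running time is
proved in Appendix~\ref{sec:appendix}.

\section{Background}\label{sec:background}

A circuit on $n$ variables computes a function $\varphi:\{0,1\}^n\to\{0,1\}$. We
write $R_\varphi=\varphi^{-1}(1)$ and call $\varphi$ \emph{satisfiable} if this
set is nonempty. We also write $x_+=\max(x,0)$ and
$\|f\|_1=\sum_\sigma|f(\sigma)|$. Unmarked sums run over $\{0,1\}^n$, and
logarithms are natural.

\subsection{Probability distributions}

For a weight function $\w:\{0,1\}^n\to\mathbb{Q}^+$, the weighted model count of
$\varphi$ is $\w(\varphi)=\sum_{\sigma\in R_\varphi}\w(\sigma)$. A PC is a pair
$(\varphi,\w)$ with $\varphi$ satisfiable, and its distribution is
\[
  P(\varphi,\w)(\sigma)=\varphi(\sigma)\,\w(\sigma)/\w(\varphi).
\]
The TV distance is $\dtv(P_1,P_2)=\frac12\|P_1-P_2\|_1$. The test has access to
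the two oracles of~\cite{PM21}. Every call uses fresh randomness.

\begin{definition}\label{def:awct}
The counter $\awct(\alpha,\beta,\varphi,\w)$ outputs a number $k$ that, with
probability at least $1-\beta$, satisfies
$\w(\varphi)/(1+\alpha)\le k\le(1+\alpha)\,\w(\varphi)$.
\end{definition}

\begin{definition}\label{def:samp}
The sampler $\asamp(\alpha,\beta,\varphi,\w)$ outputs an element of $R_\varphi$
or, with probability less than $\beta$, the failure symbol $\perp$. For every
$\sigma\in R_\varphi$, the probability $Q(\sigma)$ that it outputs $\sigma$
satisfies
\begin{equation}\label{eq:samp}
  \frac{P(\varphi,\w)(\sigma)}{1+\alpha}\le Q(\sigma)
  \le(1+\alpha)\,P(\varphi,\w)(\sigma).
\end{equation}
\end{definition}

We call an oracle \emph{tractable} if it runs in time polynomial in $1/\alpha$,
$\log(1/\beta)$ and the size of the PC. As in~\cite{PM21}, concentration comes
from the following bound.

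\begin{fact}[Hoeffding {\cite[Theorem 1]{H63}}]\label{fact:hoeffding}
Let $\overline X$ be the average of $m$ independent random variables with values
in $[0,1]$ and common mean $\mu$. For $t>0$, each of $\Pr[\overline X\ge\mu+t]$
and $\Pr[\overline X\le\mu-t]$ is at most $e^{-2mt^2}$.
\end{fact}

\subsection{Related work}

\paragraph{Closeness testing:}
Canonne and Rubinfeld~\cite{CR14} estimate $\dtv(P_1,P_2)$ by averaging the ideal
score $(1-P_2(\sigma)/P_1(\sigma))_+$ over samples from $P_1$. They remark that
multiplicative noise in the probabilities can be tolerated. Bhattacharyya, Gayen,
Meel and Vinodchandran~\cite[Theorem 3.1]{BGMV20} analyze such noise through a
partition of the domain into three sets. The same partition appears
in~\cite{PM21}, where the sampler is approximate as well. The shortest earlier
analysis that we know is that of Feng, Liu and Yang~\cite[Sections 2.1 and
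4.1]{FLY25}, written for Gibbs distributions. We return to it in
Section~\ref{sec:comparison}. Recent work treats noisy queries to autoregressive
models~\cite{PTXZ26}, and relative approximation of the distance between
structured PCs with a common v-tree~\cite{BCFM26}. These two results concern other
access models.

\paragraph{Hockey-stick divergence:}
The sum $\sum_\sigma(P_1(\sigma)-cP_2(\sigma))_+$ is known as the hockey-stick
divergence. Its expression by an $\ell_1$ norm and its comparison with the TV
distance are standard; see Sason and Verd\'u~\cite[Section VII]{SV16}, and
\cite{RRBLT26} for the identity in the form used here. We therefore claim no
novelty for Lemma~\ref{lem:scale} below, and we include its two-line proof.

\section{$\teq$: a direct analysis}\label{sec:teq}

From now on, $P_1=P(\varphi_1,\w_1)$ and $P_2=P(\varphi_2,\w_2)$.
Algorithm~\ref{alg:teq} restates the test of~\cite{PM21} with all of its
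parameters unchanged.

\paragraph{The algorithm}
The test estimates the two weighted counts and draws $m$ samples from the first
PC. For each sample $\sigma$ it forms an estimate $r(\sigma)$ of
$P_2(\sigma)/P_1(\sigma)$ and records the \emph{score} $(1-r(\sigma))_+$. It
accepts when the average score is at most the midpoint of $\varepsilon$ and
$\eta$.

\begin{algorithm}[ht]
\caption{$\teq(\varphi_1,\w_1,\varphi_2,\w_2,\varepsilon,\eta,\delta)$,
from~\cite{PM21}}\label{alg:teq}
\begin{algorithmic}[1]
\STATE $\gamma\gets(\eta-\varepsilon)/2$, \quad
       $\alpha\gets\gamma/(4\eta-2\gamma)$, \quad
       $m\gets\lceil2\log(4/\delta)/\gamma^2\rceil$
\STATE $k_j\gets\awct(\sqrt{1+\gamma/4}-1,\ \delta/8,\ \varphi_j,\w_j)$ for $j=1,2$
\FOR{$i=1,\dots,m$}
  \STATE $\Gamma[i]\gets0$, \quad
         $\sigma_i\gets\asamp(\alpha,\ \delta/(4m),\ \varphi_1,\w_1)$
  \IF{$\sigma_i\ne{\perp}$}
    \STATE $r(\sigma_i)\gets
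       \dfrac{\varphi_2(\sigma_i)\,\w_2(\sigma_i)}{k_2}\cdot
       \dfrac{k_1}{\w_1(\sigma_i)}$
    \STATE $\Gamma[i]\gets(1-r(\sigma_i))_+$
  \ENDIF
\ENDFOR
\STATE \textbf{Return} $\accept$ if
       $\frac1m\sum_{i=1}^m\Gamma[i]\le\varepsilon+\gamma$, and $\reject$ otherwise
\end{algorithmic}
\end{algorithm}

We have written out the factor $\varphi_2(\sigma_i)$ on line~6. The pseudocode
in~\cite{PM21} omits it, but the analysis there assumes it, since Lemma~1 of that
paper forces $r(\sigma)=0$ whenever $P_2(\sigma)=0$. The factor is necessary.
Without it, the test with exact counts would always accept $\varphi_1=x$ and
$\varphi_2=\lnot x$ under uniform weights, although their distance is $1$.

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 1]{PM21}}]\label{thm:main}
Let $(\varphi_1,\w_1)$ and $(\varphi_2,\w_2)$ be PCs on the same variables, and
let $0\le\varepsilon<\eta\le1$ and $0<\delta<1$.
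\begin{enumerate}
\item[A.] If $\dtv(P_1,P_2)\le\varepsilon$, then
          $\Pr[\teq\text{ returns }\accept]\ge1-\delta$.
\item[B.] If $\dtv(P_1,P_2)\ge\eta$, then
          $\Pr[\teq\text{ returns }\reject]\ge1-\delta$.
\end{enumerate}
\end{theorem}

Its companion records the cost of the test.

\begin{theorem}[{cf.\ \cite[Theorem 2]{PM21}}]\label{thm:time}
$\teq$ calls $\awct$ twice and $\asamp$ $O(\gamma^{-2}\log(4/\delta))$ times,
always with tolerance $\Omega(\gamma)$. If both oracles are tractable and the
weights are computable in polynomial time, then $\teq$ runs in time polynomial in
$1/\gamma$, $\log(1/\delta)$ and the size of the input.
\end{theorem}

\subsection{Proving the correctness of $\teq$}

\begin{lemma}\label{lem:scale}
For every real $c$, the sum $A=\sum_\sigma(P_1(\sigma)-cP_2(\sigma))_+$ satisfies
$|A-\dtv(P_1,P_2)|\le|1-c|$.
\end{lemma}

\begin{proof}
Since $2x_+=|x|+x$, we have $2A=\|P_1-cP_2\|_1+(1-c)$. By the triangle inequality,
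this norm is within $\|(1-c)P_2\|_1=|1-c|$ of $\|P_1-P_2\|_1=2\dtv(P_1,P_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Except with probability $\delta/4$, both counts are correct to within a factor of
$\sqrt{1+\gamma/4}$. Fix any such $k_1,k_2$. On $R_{\varphi_1}$, line~6 computes
$r=cP_2/P_1$, where
\[
  c=\frac{k_1}{\w_1(\varphi_1)}\cdot\frac{\w_2(\varphi_2)}{k_2}
  \in\Bigl[\frac1{1+\gamma/4},\ 1+\gamma/4\Bigr].
\]
For this $c$, Lemma~\ref{lem:scale} gives $|A-\dtv(P_1,P_2)|\le\gamma/4$.

The scores $\Gamma[i]$ are independent and lie in $[0,1]$. Since $\perp$ scores
$0$, their common mean is
\[
  \mu=\sum_{\sigma\in R_{\varphi_1}}Q(\sigma)\,(1-r(\sigma))_+
     =\sum_{\sigma\in R_{\varphi_1}}\frac{Q(\sigma)}{P_1(\sigma)}\,
        \bigl(P_1(\sigma)-cP_2(\sigma)\bigr)_+ .
\]
The terms of $A$ vanish outside $R_{\varphi_1}$, so \eqref{eq:samp} gives
$A/(1+\alpha)\le\mu\le(1+\alpha)A$. By line~1,
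$\alpha(\varepsilon+\gamma/4)\le\alpha(\eta-\gamma/2)=\gamma/4$. Hence
\begin{align*}
  \text{in case A,}\quad
    &\mu\le(1+\alpha)(\varepsilon+\gamma/4)\le\varepsilon+\gamma/2;\\
  \text{in case B,}\quad
    &\mu\ge(\eta-\gamma/4)/(1+\alpha)=\eta-\gamma/2.
\end{align*}
In either case $\mu$ lies on the correct side of the threshold
$\varepsilon+\gamma=\eta-\gamma$, at distance at least $\gamma/2$. By
Fact~\ref{fact:hoeffding}, the answer is wrong with probability at most
$e^{-m\gamma^2/2}\le\delta/4$. Adding the probability of a bad count, the total
error probability is at most $\delta/2$.
\end{proof}

\paragraph{Using a sampler with a conditional guarantee.}
The sampler's guarantee in~\cite{PM21} can also be read as asserting
\eqref{eq:samp} for the output conditioned on success. Theorem~\ref{thm:main}
holds under this reading too. With probability at least $1-\delta/4$, none of the
$m$ calls fails. Given this event, the samples are independent and their common
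law satisfies \eqref{eq:samp}, so the proof above applies as written. The total
error probability is then at most $3\delta/4$.

\section{A comparison of the proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists what the two closest earlier arguments need in
order to bound the bias.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Pote--Meel~\cite{PM21} & Feng--Liu--Yang~\cite{FLY25} & This paper\\
\midrule
Unbiasedness of the ideal score & needed & needed & not needed\\
Actual score versus ideal score & three classes & two one-sided bounds & not needed\\
Covers the sampler of $\teq$ & yes & no & yes\\
\bottomrule
\end{tabular}
\caption{Lemma~\ref{lem:scale} takes the place of the first two
rows.}\label{tab:comparison}
\end{table}

\subsection{The original proof}

The proof in~\cite{PM21} conditions on the success of all $m+2$ oracle calls. Its
first lemma bounds $|r-P_2/P_1|$ at each assignment. Its second lemma rewrites the
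TV distance as the mean of the ideal score. It then partitions the assignments
according to how the conditions $r<1$ and $P_2/P_1<1$ compare, bounds three sums,
and recombines them. The two lines that prove Lemma~\ref{lem:scale} replace both
lemmas. The passage from $A$ to $\mu$ and the final use of concentration follow
\cite{PM21}, except that under Definition~\ref{def:samp} we do not condition on
the sampler.

\subsection{The argument of Feng, Liu and Yang}

The argument of~\cite{FLY25} already avoids the partition. It shows that the ideal
score is unbiased, bounds the error in the ratio, carries that error through the
positive part, and averages it under $P_1$. The same steps give the bound in the
other direction. Lemma~\ref{lem:scale} obtains both directions at once from the
definition of $\dtv$, and unbiasedness becomes its special case $c=1$. That
argument is itself short, so the saving over it is smaller than the saving
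over~\cite{PM21}.

As it stands, that argument also does not prove Theorem~\ref{thm:main}, because it
requires the law of a sample to be within TV distance $O(\gamma)$ of $P_1$. The
sampler of $\teq$ can be much less accurate. For $\varepsilon=0$ we have
$\alpha=1/6$, however small $\eta$ is. If $P_1=(1/2,1/2)$, then $Q=(3/7,4/7)$
satisfies \eqref{eq:samp} and lies at distance $1/14$ from $P_1$. This exceeds the
whole gap $\eta-\varepsilon$ once $\eta<1/14$. For this reason we retain the
multiplicative comparison of $\mu$ with $A$.

\section{Conclusion and future work}\label{sec:conclusion}

The correctness of $\teq$ follows from the identity $2x_+=|x|+x$, the triangle
inequality and Hoeffding's inequality. The proof keeps every parameter of the
original test, and it uses nothing about the structure of the circuits or the
weights. We have not tried to optimize these parameters. Since the proof leaves
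part of the error budget unspent, it may be worth tuning them for classes of PCs
in which counting and sampling have very different costs.

\appendix
\section{Proof of Theorem~\ref{thm:time}}\label{sec:appendix}

\begin{proof}
The numbers of calls can be read from Algorithm~\ref{alg:teq}. Since
$\gamma\le1/2$, we have $(1+\gamma/9)^2\le1+\gamma/4$, so the counter's tolerance
is at least $\gamma/9$. Since $\eta\le1$, the sampler's tolerance $\alpha$ is at
least $\gamma/4$. The quantities $m$, $\log(8/\delta)$ and $\log(4m/\delta)$ are
bounded by polynomials in $1/\gamma$ and $\log(1/\delta)$. Tractable oracles
therefore answer all $m+2$ calls in polynomial time. The remaining work for each
sample is one evaluation of each of $\varphi_2$, $\w_1$ and $\w_2$, and a constant
number of arithmetic operations on rationals of polynomial length.
\end{proof}

\end{document}
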